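# A SHORT PROOF OF NEAR-OPTIMALITY FOR LEARNING-AUGMENTED ONLINE SCHEDULING WITH AND WITHOUT REJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give simpler proofs of the main results of Anonymous (2027) on online scheduling on $m$ identical machines with predicted assignments. That work introduces two $(1+\varepsilon)$-consistent algorithms, one without rejection and one with rejection, whose robustness is optimal for small $\varepsilon$ and near-optimal over wider ranges. We keep the algorithms, constants, and parameter ranges unchanged. Without rejection, the central step is to find a machine that obeys two load caps at once. We exhibit such a machine by applying Graham's averaging argument to the actual loads minus a multiple of the predicted loads. With rejection, we derive consistency and both robustness bounds in one induction, from three upper bounds on a single number. Matching and near-matching lower bounds are proved in full.

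## 1 INTRODUCTION

In online makespan minimization, each job must be placed on one of $m$ identical machines before the next job is seen (Graham, 1966). In the variant of Bartal et al. (1996), the scheduler may instead reject a job and pay a penalty. When each job carries a suggested action, one asks for *consistency* if the suggestions are optimal, *robustness* if they are arbitrary, and *smoothness* in between.

Anonymous (2027), henceforth *the source paper*, nearly determines the best robustness of a deterministic $(1+\varepsilon)$-consistent algorithm. Its main result has two parts, Theorems 6 and 10 there. Without rejection, its Dual-Cap algorithm is within a factor $(1+\varepsilon/2)^2$ of the best robustness for $0<\varepsilon<1/2$. With rejection, its Cost-Balanced Scheduling (CBS) algorithm is within a factor $\frac32(1+\varphi)$ for $0<\varepsilon<1$, where $\varphi=(1+\sqrt5)/2$. Both algorithms are exactly optimal when $\varepsilon$ is small enough.

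In this work, we reprove both parts, together with the feasibility, performance, and lower-bound theorems on which they rest. No result of the source paper is assumed. The simplifications are as follows:

- **Feasibility from one average (Section 3.3).** The original proof argues by contradiction. It partitions the machines by the cap they violate, shows that two auxiliary quantities are positive, derives two counting inequalities, and eliminates the size of one part. We name an admissible machine directly, using one average and the inequality $xy\le(x+y)^2/4$.
- **One induction for CBS (Section 4.3).** The original proof has three separate arguments, including an ordering of counters by their last update times and a case analysis of potential increments. We bound the smaller side of the algorithm's test in three ways. Each bound preserves one invariant, and only the current step is examined.
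- **Shorter adversary arguments (Sections 3.5 and 4.4).** We keep the original ideas for the lower bounds, but remove a case distinction and the auxiliary parameter conditions.

## 2 Related Work

**Classical online scheduling.** The $(2-1/m)$ bound of Graham (1966) compares the least load with the average load. It is the case $\lambda=0$ of our Lemma 1. Bartal et al. (1996) introduced rejection, the Reject-Total-Penalty algorithm (RTP), and the comparison of a job's penalty with its average load. Their guarantee for RTP is the only external result we use, and it serves only to instantiate the reference scheduler in Corollary 9.

**Scheduling with predictions.** The closest work is the source paper, and we know of no other proof of its theorems. The model and both algorithms are taken from it, and we identify the proof ingredients we retain where they appear. Baba et al. (2026) study rejection with accept-or-reject predictions that name no machine. Their consistency guarantee tends to $2-1/m$, so it does not cover the regime considered here.

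**Consistency–robustness trade-offs.** Choosing between an optimistic and a safe algorithm by comparing their running costs is an established technique; see Mahdian et al. (2012). The reference-based bound in Theorem 6 is of this kind. Alghouass et al. (2026) obtain trade-offs of a similar order in a different model, robust scheduling under uncertain processing times.

## 3 Near-Optimal Scheduling without Rejection

### 3.1 Problem Setup

There are $m\ge2$ machines, indexed by $[m]=\{1,\dots,m\}$. Each job arrives with a size $p\ge0$ and a predicted machine $h\in[m]$, and is placed at once and permanently. The input may end after any job. The cost is the largest load, and $\mathrm{OPT}$ is the offline minimum. Predictions are *perfect* if following all of them costs $\mathrm{OPT}$ on the whole input.

For a deterministic online algorithm $A$ with cost $C^A$, let $\mathrm{Rob}(A)$ be the supremum of $C^A/\mathrm{OPT}$ over inputs with $\mathrm{OPT}>0$. Let $\mathrm{Cons}(A)$ be the same supremum restricted to perfect predictions. The benchmark is

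$$R^*(m,\varepsilon):=\inf\{\mathrm{Rob}(A):\mathrm{Cons}(A)\le1+\varepsilon\}.$$

### 3.2 The Prediction-First Dual-Cap Algorithm

For $\varepsilon>0$, put

$$\gamma:=2-\frac1m,\qquad \beta:=\min\left\{m,\frac{(\gamma+\varepsilon)^2}{4\varepsilon}\right\}.$$

When a job $(p,h)$ arrives, let $\ell_i$ be the load of machine $i$ *before* the job is placed. The following quantities *include* the new job:

- $P$ is the total size, and $p_{\max}$ is the largest size;
- $S_i$ is the total size predicted to machine $i$, and $H:=\max_iS_i$;
- $B:=\max\{p_{\max},P/m\}$, which is at most $\mathrm{OPT}$.

Machine $i$ is *admissible* if

$$\ell_i+p\le\beta B\quad\text{(robustness cap)},\qquad \ell_i+p\le S_i+\varepsilon H\quad\text{(consistency cap)}.$$

Dual-Cap uses machine $h$ if it is admissible, and a least-loaded admissible machine otherwise.

### 3.3 Feasibility of Dual-Cap

We first extend Graham's bound by discounting each machine's load by a fraction of its predicted load.

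**Lemma 1 (Discounted averaging).** *At every arrival and for every $\lambda\in[0,1]$, a machine $i$ minimizing $\ell_i-\lambda S_i$ satisfies*

$$\ell_i+p\le\lambda S_i+(\gamma-\lambda)B.$$

*Proof.* Since $\sum_i\ell_i=P-p$ and $\sum_iS_i=P$, the average of $\ell_i+p-\lambda S_i$ over the machines is $(1-\lambda)P/m+(1-1/m)p\le(\gamma-\lambda)B$. □

**Theorem 2 (Feasibility; source Theorem 1).** *For every $\varepsilon>0$, every job has an admissible machine. After each assignment, every machine $i$ has load at most $\min\{\beta B,\,S_i+\varepsilon H\}$.*

*Proof.* We use induction on the jobs. Neither cap ever decreases, so it suffices to find an admissible machine for the current job. Machine $h$ obeys the consistency cap by induction, because $S_h$ has just grown by $p$. If $\beta=m$ or $B=0$, it also obeys the robustness cap, as $\ell_h+p\le P\le mB$.

Otherwise, $\beta=(\gamma+\varepsilon)^2/(4\varepsilon)\ge\gamma$. Define $\lambda$ by $(\gamma-\lambda)B=\varepsilon H$. The inequality $xy\le(x+y)^2/4$ gives

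$$(\lambda+\varepsilon)H=\frac{(\lambda+\varepsilon)(\gamma-\lambda)}{\varepsilon}\,B\le\beta B.\tag{1}$$

- If $0\le\lambda\le1$, Lemma 1 gives a machine with $\ell_i+p\le\lambda S_i+\varepsilon H$. This is at most $S_i+\varepsilon H$, and it is at most $\beta B$ by Eq. (1).
- If $\lambda>1$, machine $h$ is admissible, since $\ell_h+p\le(1+\varepsilon)H\le\beta B$ by Eq. (1).
- If $\lambda<0$, Lemma 1 with parameter $0$ gives a machine with $\ell_i+p\le\gamma B\le\min\{\beta B,\varepsilon H\}$. □

**Interpretation.** For $\lambda\in[0,1]$, the single linear bound $\lambda S_i+\varepsilon H$ lies below both caps, and a linear bound can be met by averaging. Eq. (1) also explains the coefficient in $\beta$: it is the maximum of the parabola $(\lambda+\varepsilon)(\gamma-\lambda)/\varepsilon$.

### 3.4 Performance Guarantees

Let $E:=H-\mathrm{OPT}$ denote the prediction error.

**Theorem 3 (Consistency, robustness, and smoothness; source Theorem 2 and Corollary 3).** *For every $\varepsilon>0$ and every prefix,*

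$$C^{\mathrm{DualCap}}\le\min\{(1+\varepsilon)H,\ \beta B\}\le\min\{(1+\varepsilon)(\mathrm{OPT}+E),\ \beta\,\mathrm{OPT}\}.$$

*Moreover, $\mathrm{Cons}(\mathrm{DualCap})\le1+\varepsilon$ and $\mathrm{Rob}(\mathrm{DualCap})=\beta$.*

*Proof.* All upper bounds follow from Theorem 2, $S_i\le H$, and $B\le\mathrm{OPT}$. For equality we use the source paper's example: one job of size $1$, then $m-1$ jobs of size $(\beta-1)/(m-1)\in[0,1]$, all predicted to machine $1$. Here $B=\mathrm{OPT}=1$ and $P\le\beta$ throughout. Machine $1$ therefore stays admissible and ends with load $\beta$. □

### 3.5 Lower Bounds and Near-Optimality

As in the source paper, the adversary threatens to append $m-1$ large jobs that make the predictions perfect. One family of inputs covers the whole range of $\varepsilon$.

**Theorem 4 (Robustness lower bound; source Theorem 5).** *If $0<\varepsilon<1/2$, then $R^*(m,\varepsilon)\ge\min\{m,1/\varepsilon\}$.*

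*Proof.* Let $A$ be $(1+\varepsilon)$-consistent, and fix $\rho\in[2,m]$ with $\varepsilon\rho<1$. Present two jobs of equal size $a$ followed by $\lceil\rho\rceil-2$ unit jobs, where $a\in(1/2,1]$ makes the total size $\rho$. Predict machine $1$ for all of them. There are at most $m$ jobs, so $\mathrm{OPT}\le1$.

Suppose $A$ uses a second machine. Stop when it first does so, and let $V\le\rho$ be the total size so far. The two nonzero loads either both equal $V/2$ or are both at least $1$, so both exceed $\varepsilon V$. Continue instead with $m-1$ jobs of size $V$, predicted to machines $2,\dots,m$. All predicted loads now equal $V$, so the predictions are perfect. Only $m-2$ machines were empty, so some new job lands on a load exceeding $\varepsilon V$. The cost exceeds $(1+\varepsilon)V$, contradicting consistency.

Hence $A$ uses one machine on the original input, and $\mathrm{Rob}(A)\ge\rho$. Take the supremum over $\rho$. □

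**Theorem 5 (Optimality and near-optimality; source Theorem 6).** *If $0<\varepsilon<1/2$, then*

$$1\le\frac{\mathrm{Rob}(\mathrm{DualCap})}{R^*(m,\varepsilon)}\le\Bigl(1+\frac\varepsilon2\Bigr)^2,\qquad 0\le\mathrm{Rob}(\mathrm{DualCap})-R^*(m,\varepsilon)\le1+\frac\varepsilon4.$$

*If also $\varepsilon\le1/m$, then $\mathrm{Rob}(\mathrm{DualCap})=R^*(m,\varepsilon)=m$.*

*Proof.* Theorems 3 and 4 and $\gamma\le2$ give

$$\min\Bigl\{m,\frac1\varepsilon\Bigr\}\le R^*(m,\varepsilon)\le\mathrm{Rob}(\mathrm{DualCap})\le\min\Bigl\{m,\frac{(1+\varepsilon/2)^2}{\varepsilon}\Bigr\}.$$

Compare the two ends, using $(1+\varepsilon/2)^2/\varepsilon=1/\varepsilon+1+\varepsilon/4$. □

## 4 Near-Optimal Scheduling with Rejection

### 4.1 Problem Setup

A job is now a triple $(p,r,h)$ with penalty $r\ge0$ and prediction $h\in\{0\}\cup[m]$, where $h=0$ recommends rejection. A schedule costs its makespan plus the penalties of its rejected jobs. We define $\mathrm{OPT}$, $\mathrm{Cons}$, $\mathrm{Rob}$, and $R^*_{\mathrm{rej}}(m,\varepsilon)$ from this cost as before.

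Keep the notation $S_i$, and let $\widehat R$ be the total penalty of jobs with $h=0$. Following every prediction costs $\widehat C:=\max_iS_i+\widehat R$, and the prediction error is $E:=\widehat C-\mathrm{OPT}$.

### 4.2 The Cost-Balanced Scheduling Algorithm

Let $0<\varepsilon<1$. The function $g_m(x):=\sum_{s=1}^{m-1}x^{-s}$ decreases from $m-1$ to $0$ on $[1,\infty)$, so a unique $K>1$ satisfies $g_m(K)=\varepsilon$.

**Candidate actions.** CBS simulates on all jobs a deterministic, prediction-free, $\rho_m$-competitive scheduler $\mathcal B$. This scheduler may reject a job only if $r\le p$, and may accept it only if $p\le mr$. Each job is handled by one of two kinds of step:

- A *reference step* copies the action of $\mathcal B$.
- A *prediction step* places the job on machine $h$ if $h\in[m]$. If $h=0$, it rejects when $r\le p$ and otherwise uses a least-loaded machine, adding at most $w:=\min\{p,r\}$ to the cost.

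**Choosing the action.** Let $Q$ be the cost of the schedule formed by the reference steps alone, and let $c\ge0$ be the amount by which a reference step would now increase $Q$. The algorithm keeps counters $y_i$ and $q_i$ for $i\in[m]$, initially zero. Put $X:=\max_iy_i$ and

$$T:=\begin{cases}Q+y_h+p,&h\in[m],\\ Q+X+w-\max_iq_i,&h=0.\end{cases}$$

CBS takes a reference step if $K(Q+c)\le T$, and a prediction step otherwise. It then updates the counters as follows.

| | $h\in[m]$ | $h=0$ |
|---|---|---|
| Reference step | add $c$ to $q_h$ | add $c/m$ to every $q_i$ |
| Prediction step | add $p$ to $y_h$ | add $w$ to every $y_i$ |

In particular, $\sum_iq_i=Q$. This is Algorithm 2 of the source paper, with its test written as in its Appendix E.1 and with $y_i=L_i^{\mathrm P}+A^{\mathrm P}$ in its notation.

### 4.3 Performance Guarantees

Put $D:=\max\{m,K\}$ and $\beta_{\mathrm{rej}}:=\min\{D,\rho_m(K+1)\}$.

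**Theorem 6 (Consistency, robustness, and smoothness; source Theorem 7 and Corollary 8).** *For $0<\varepsilon<1$ and every prefix,*

$$C^{\mathrm{CBS}}\le\min\{(1+\varepsilon)\widehat C,\ \beta_{\mathrm{rej}}\mathrm{OPT}\},\qquad\text{where }\widehat C=\mathrm{OPT}+E.$$

*In particular, $\mathrm{Cons}(\mathrm{CBS})\le1+\varepsilon$ and $\mathrm{Rob}(\mathrm{CBS})\le\beta_{\mathrm{rej}}$.*

*Proof.* The prediction steps alone cost at most $X$, and cost is subadditive, so $C^{\mathrm{CBS}}\le X+Q$. Give each job the weight $v:=\min\{p,Dr\}$, and let $W$ be the total weight so far. If an optimal schedule has makespan $M^\star$ and total penalty $R^\star$, then $W\le mM^\star+DR^\star\le D\,\mathrm{OPT}$.

If $\mathcal B$ rejects a job, then $c=r\le p$. If it accepts, then $c\le p\le mr$. In both cases,

$$c\le\min\{p,mr\}\le v,\qquad \min\{Kc,p\}\le v.\tag{2}$$

A job therefore adds at most $p$ to $y_i+q_i$ if $h=i$, at most $r$ if $h=0$, and nothing otherwise. Hence, at all times,

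$$y_i+q_i\le S_i+\widehat R\le\widehat C.\tag{3}$$

Write $q(J):=\sum_{i\in J}q_i$ and $G_k:=\sum_{s=1}^kK^{-s}$, with $G_0=0$. We claim that after every job:

- **(a)** $q(J)\le G_{|J|}\widehat C$ for all $J\subseteq[m]$;
- **(b)** $KQ\le W$ and $X+Q\le W$;
- **(c)** $X\le KC^{\mathcal B}$.

These imply the theorem. For $i$ with $y_i=X$, Eq. (3) and (a) give

$$X+Q=(y_i+q_i)+q([m]\setminus\{i\})\le(1+G_{m-1})\widehat C=(1+\varepsilon)\widehat C.$$

Statement (b) gives $X+Q\le D\,\mathrm{OPT}$. The reference steps form part of the schedule of $\mathcal B$, so $Q\le C^{\mathcal B}$, and (c) gives $X+Q\le\rho_m(K+1)\mathrm{OPT}$.

*Induction step.* The claim holds initially. Assume it holds before a job, and use primes for values after the job. None of the right-hand sides decreases. Consider the smaller side of the test,

$$\mu:=\min\{K(Q+c),\,T\}.$$

It equals $KQ'$ in a reference step and $T$ in a prediction step. Let $i=h$ if $h\in[m]$, and let $i$ be any machine if $h=0$. Then

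$$\mu\le\widehat C'+Q-q_i,\qquad \mu\le W',\qquad \mu\le K(C^{\mathcal B})'.\tag{4}$$

The first bound holds for $T$, because Eq. (3) gives $y_h+q_h+p\le\widehat C'$ if $h\in[m]$, and $X+w\le\widehat C+r=\widehat C'$ if $h=0$. For the second, $T\le X+Q+p$ and (b) give $\mu\le W+\min\{Kc,p\}\le W+v$. The third holds because $Q+c$ is the cost of part of the new schedule of $\mathcal B$. Each bound preserves one invariant.

**(a)** The sum $q(J)$ grows only in a reference step that increases $q_i$ for some $i\in J$. With $\bar J:=[m]\setminus J$, the first bound gives

$$Kq'(J)+Kq(\bar J)\le KQ'=\mu\le\widehat C'+q(J\setminus\{i\})+q(\bar J).$$

Since $K>1$, we get $Kq'(J)\le\widehat C'+q(J\setminus\{i\})\le(1+G_{|J|-1})\widehat C'=KG_{|J|}\widehat C'$.

**(b)** If $KQ$ changes, it becomes $\mu\le W'$. In a prediction step with $h\in[m]$, the sum $X+Q$ either stays fixed or becomes $T=\mu\le W'$. In any other step it grows by $c$ or $w$, both at most $v$.

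**(c)** If $X$ changes, the step is a prediction step, and $X'$ is $y_h+p$ or $X+w$ according as $h\in[m]$ or $h=0$. Since $0\le\max_jq_j\le Q$, we have $X'\le T=\mu\le K(C^{\mathcal B})'$. □

**Interpretation.** The algorithm acts on the smaller side of its test, so a bound on either side constrains its next state. Eq. (3), the two quantities in (b), the bound (c), and the geometric recursion all occur in the source paper's analysis. The savings come from Eq. (4), which serves all three guarantees, and from carrying (a) through the induction for all subsets at once. As a result, the order of past updates is never needed, and neither is a bound on the increments of $\max\{X+Q,KQ\}$.

### 4.4 Lower Bounds and Near-Optimality

We use the geometric penalties of the source paper and stop the input at the first accepted job.

**Theorem 7 (Robustness lower bound; source Theorem 9).** *If $0<\varepsilon<1$, then $R^*_{\mathrm{rej}}(m,\varepsilon)\ge K$.*

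*Proof.* Let $A$ be $(1+\varepsilon)$-consistent, and fix any $b\in(1,K)$. Present $m$ unit jobs, with job $j$ predicted to machine $j$. Job $j<m$ has penalty $b^{-j}$, and job $m$ has penalty $1$. The last job alone forces cost $1$, so the predictions are perfect and $\mathrm{OPT}=1$.

Rejecting the first $m-1$ jobs would lead to cost $1+g_m(b)>1+\varepsilon$. Hence $A$ has a first accepted job $j<m$. On the input that ends with this job, $A$ pays

$$1+\sum_{s=1}^{j-1}b^{-s}=b\sum_{s=1}^{j}b^{-s},$$

which is $b$ times the cost of rejecting everything. Thus $\mathrm{Rob}(A)\ge b$. Let $b$ tend to $K$. □

**Theorem 8 (Optimality and near-optimality; source Theorem 10).** *If $0<\varepsilon<1$, then*

$$1\le\frac{\mathrm{Rob}(\mathrm{CBS})}{R^*_{\mathrm{rej}}(m,\varepsilon)}\le\frac{\beta_{\mathrm{rej}}}K=\min\left\{\max\Bigl\{\frac mK,1\Bigr\},\ \rho_m\Bigl(1+\frac1K\Bigr)\right\}.$$

*If $\varepsilon\le g_m(m)$, then $\mathrm{Rob}(\mathrm{CBS})=R^*_{\mathrm{rej}}(m,\varepsilon)=K$.*

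*Proof.* By Theorems 6 and 7, $K\le R^*_{\mathrm{rej}}(m,\varepsilon)\le\mathrm{Rob}(\mathrm{CBS})\le\beta_{\mathrm{rej}}$. If $\varepsilon\le g_m(m)$, then $K\ge m$, so $\beta_{\mathrm{rej}}\le D=K$. □

For a numerical constant, we use the same reference scheduler as the source paper, RTP with $\alpha=\varphi-1$. It first rejects any job with $r\le p/m$. It rejects any other job if $r$, plus the penalties previously paid under this second rule, is at most $\alpha p$. The remaining jobs go to a least-loaded machine. RTP thus meets the conditions of Section 4.2, and it is $\rho_m$-competitive with $\rho_m=1+(1-1/m)\varphi$ (Bartal et al., 1996).

**Corollary 9 (Uniform factor; source Eq. (19)).** *With this reference scheduler and $0<\varepsilon<1$,*

$$\frac{\mathrm{Rob}(\mathrm{CBS})}{R^*_{\mathrm{rej}}(m,\varepsilon)}\le(1+\varphi)\Bigl(1+\frac{\varepsilon}{1+\varepsilon}\Bigr)<\frac32(1+\varphi).$$

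*Proof.* Put $a:=1-1/m$. The $m-1$ largest of the $m$ terms of $1+\varepsilon=\sum_{s=0}^{m-1}K^{-s}$ sum to $K\varepsilon$. Hence $K\varepsilon\ge a(1+\varepsilon)$, that is, $a/K\le\varepsilon/(1+\varepsilon)<1/2$. Now apply Theorem 8 and

$$(1+a\varphi)\Bigl(1+\frac1K\Bigr)=(1+\varphi)\Bigl(1+\frac aK\Bigr)-(1-a)\Bigl(\varphi-\frac1K\Bigr)\le(1+\varphi)\Bigl(1+\frac aK\Bigr).\qquad\square$$

## 5 Conclusion

We reproved the optimality and near-optimality theorems for Dual-Cap and CBS with their original constants and ranges. The larger change is in the setting without rejection, where a direct choice of machine replaces the counting and elimination argument. With rejection, we keep the original accounting quantities and control all of them in one induction. We have not revisited the source paper's supplementary results on other parameter choices, which appear in its Appendices C and E.
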